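# How Simple is the Analysis of Optimality Loss under Changes in Active Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deshpande, Srinivasan and Bonvin state that enforcing the strictly active constraints of a nominal optimum limits the optimality loss to $O(\eta^2)$, where $\eta$ is the size of a parametric variation, even if the active set changes. Uniqueness of the optimum, on which they base this statement, is not sufficient: a convex polynomial example has a loss of order $\eta^{4/3}$. This paper gives short proofs of corrected statements. The setting has continuously differentiable data, independent active gradients, perturbed optima that tend to the nominal one, and feasible input moves of size $O(\eta)$ that enforce those constraints. In this setting the loss is $o(\eta)$, and no exponent above one can be guaranteed. The loss is $O(\eta^2)$ if, in addition, the derivatives are Lipschitz and either the optimum moves by $O(\eta)$ or the nominal cost grows quadratically. Quadratic growth is necessary if the bound is to hold for all linear perturbations of the cost. Beyond the nominal optimality conditions, the upper bounds use only the mean value and inverse function theorems.

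Keywords: Real-time optimization; parametric nonlinear programs; active set; optimality loss; Lagrangian; quadratic growth.

---

## 1. INTRODUCTION

A plant rarely operates at the parameter values for which its inputs were computed. An inexpensive remedy in real-time optimization (RTO) is to adjust the inputs so that the nominally active constraints stay active (Maarleveld and Rijnsdorp [1970], Chachuat et al. [2008]). One would like to know what this remedy costs when the plant optimum has a different active set.

Theorem 7 of Deshpande et al. [2011], called the *original theorem* below, answers that the loss is $O(\eta^2)$ whenever the optimum is unique for each $\eta$. Its proof uses three lemmas to follow the optimal inputs, the index sets and the multipliers as $\eta$ varies. The subject is treated further in Deshpande [2012], whose proofs are not examined here.

The original theorem is false as printed, so it cannot be proved under its literal hypotheses. Two of its lemmas infer a rate $O(\eta)$ from continuity alone, and continuity itself can fail if the optima are unbounded. The proof also uses quadratic Taylor remainders for functions that are only once continuously differentiable. Section 4 shows that each of these gaps can invalidate the conclusion.

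Sensitivity theory offers a repair. For twice continuously differentiable data with independent active gradients, the second-order sufficient condition gives the missing rates for both inputs and multipliers (Robinson [1982]; see also Cibulka et al. [2018], Osmolovskii and Veliov [2024]). One can also use second-order estimates of the optimal cost (Bonnans and Shapiro [2000], Chapter 4). The bound is therefore not new under those conditions, but these routes place the main work in a general stability theorem.

This paper estimates the loss directly, by *keeping the multiplier at its nominal value*. With Lipschitz derivatives, and granted the rate for the optimal inputs on which the original proof relies, the theorem reduces to one inequality (Theorem 3). If quadratic growth is assumed instead of that rate, one identity yields both the rate and the loss bound (Theorem 4). Neither argument involves perturbed multipliers, a case analysis of active sets, second derivatives or set-valued maps.

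The ingredients are classical. Bounding the cost from below by a Lagrangian is weak duality. Balancing quadratic growth against the Lipschitz constant of a perturbation is the idea of Shapiro [1992] and Bonnans and Shapiro [2000, Proposition 4.32]. The $o(\eta)$ estimate is a form of the envelope theorem (see Gauvin and Dubeau [1982]), and the converse in Theorem 5 is the usual conjugacy argument for quadratic bounds. The contribution is their arrangement into a short self-contained proof, together with the correction of the statement.

Section 2 fixes the setting. Section 3 proves the bounds and the converse. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. STATIC OPTIMIZATION UNDER UNCERTAINTY

### 2.1 Problem Formulation and Nominal Solution

The parameters vary along a line $\boldsymbol\theta_0+\eta\boldsymbol\xi^\theta$, so the cost and constraints can be written as functions of the scalar $\eta$:

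$$
\min_{\mathbf u\in\mathbb R^{n}}\ J(\mathbf u,\eta)\quad\text{s.t.}\quad \mathbf G(\mathbf u,\eta)\le\mathbf 0. \tag{1}
$$

Let $\mathbf u^*$ be a minimizer for $\eta=0$, and let $\mathcal A^*$ be its active set. The first assumption is that of the original theorem.

**(A1)** $J$ and $\mathbf G$ are continuously differentiable, and the gradients $\nabla_{\mathbf u}G_i(\mathbf u^*,0)$, $i\in\mathcal A^*$, are linearly independent.

There is then a Karush-Kuhn-Tucker multiplier $\boldsymbol\lambda^*\ge\mathbf 0$, vanishing outside $\mathcal A^*$, such that

$$
L(\mathbf u,\eta):=J(\mathbf u,\eta)+\boldsymbol\lambda^{*T}\mathbf G(\mathbf u,\eta)
\quad\text{satisfies}\quad \nabla_{\mathbf u}L(\mathbf u^*,0)=\mathbf 0. \tag{2}
$$

The multiplier in $L$ does not depend on $\eta$. The strictly active set is $\mathcal I^*=\{i:\lambda_i^*>0\}$.

### 2.2 Perturbed Problem

For small $\eta$, let $\tilde{\mathbf u}=\tilde{\mathbf u}(\eta)$ be a minimizer of (1), assumed to exist but not necessarily unique. Its active and strictly active sets are $\tilde{\mathcal A}$ and $\tilde{\mathcal I}$, with a subscript $\pm$ to indicate the sign of $\eta$. All order symbols refer to $\eta\to0$. The following assumptions are used only where stated.

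**(A2)** $\tilde{\mathbf u}\to\mathbf u^*$ as $\eta\to0$.

**(A3)** The first derivatives of $J$ and $\mathbf G$ are Lipschitz near $(\mathbf u^*,0)$.

**(A4)** (Quadratic growth.) There is $c>0$ such that $J(\mathbf u,0)-J(\mathbf u^*,0)\ge c\|\mathbf u-\mathbf u^*\|^2$ for all $\mathbf u$ near $\mathbf u^*$ with $\mathbf G(\mathbf u,0)\le\mathbf 0$.

The next lemma, proved in Appendix A, connects this setting to the wording of the original theorem. The estimates themselves do not use it.

*Lemma 1.* (Link with the original setting). Let (A1) hold.

(a) If $\mathbf u^*$ is the only nominal minimizer, $\tilde{\mathbf u}$ stays bounded, and some feasible inputs of (1) tend to $\mathbf u^*$ as $\eta\to0$, then (A2) holds.

(b) If (A2) holds, then $\mathcal I^*\subseteq\tilde{\mathcal I}\subseteq\tilde{\mathcal A}$ for all small $\eta$.

### 2.3 Optimality Loss

*Definition 2.* (Adapted inputs and loss). Inputs $\hat{\mathbf u}=\hat{\mathbf u}(\eta)$, defined for small $\eta$, are *adapted* if

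$$
\hat{\mathbf u}-\mathbf u^*=O(\eta),\qquad \mathbf G_{\mathcal I^*}(\hat{\mathbf u},\eta)=\mathbf 0,\qquad \mathbf G(\hat{\mathbf u},\eta)\le\mathbf 0. \tag{3}
$$

Their *optimality loss* is $\delta J:=J(\hat{\mathbf u},\eta)-J(\tilde{\mathbf u},\eta)\ge0$.

The original theorem concerns six strategies. Each is assumed to produce a feasible move of size $O(\eta)$ that keeps active one of the sets

$$
\mathcal A^*,\quad\tilde{\mathcal A}_+,\quad\tilde{\mathcal A}_-,\quad\mathcal I^*,\quad\tilde{\mathcal I}_+,\quad\tilde{\mathcal I}_-.
$$

Under (A1) and (A2), all six sets contain $\mathcal I^*$ by Lemma 1(b). A bound for adapted inputs thus covers the six strategies at once.

## 3. OPTIMALITY LOSS WHEN THE STRICTLY ACTIVE CONSTRAINTS ARE ENFORCED

### 3.1 Loss with a Known Rate for the Optimal Inputs

Consider first the situation that the original proof takes for granted.

*Theorem 3.* Let (A1) and (A3) hold, and let $\tilde{\mathbf u}-\mathbf u^*=O(\eta)$. Then $\delta J=O(\eta^2)$ for any adapted inputs.

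Proof: The term $\boldsymbol\lambda^{*T}\mathbf G$ is zero at $(\hat{\mathbf u},\eta)$ and nonpositive at $(\tilde{\mathbf u},\eta)$. With the mean value theorem, this gives

$$
0\le\delta J\le L(\hat{\mathbf u},\eta)-L(\tilde{\mathbf u},\eta)=\nabla_{\mathbf u}L(\mathbf z,\eta)^T(\hat{\mathbf u}-\tilde{\mathbf u}) \tag{4}
$$

for some $\mathbf z$ between $\hat{\mathbf u}$ and $\tilde{\mathbf u}$. All three points lie within $O(\eta)$ of $\mathbf u^*$. Hence the second factor is $O(\eta)$, and so is the first, by (2) and (A3). $\square$

**Remark:** The original proof relies on quadratic Taylor remainders around $\tilde{\mathbf u}$, on $\tilde{\mathbf u}-\mathbf u^*=O(\eta)$, and on $\tilde{\boldsymbol\lambda}-\boldsymbol\lambda^*=O(\eta)$ for the perturbed multiplier. Assumption (A3) is the usual condition for the first property, and Theorem 3 dispenses with the third. If these three properties are assumed in place of (A3), the inequality in (4) still gives the result. It suffices to expand $L$ around $\tilde{\mathbf u}$, where $\partial L/\partial\mathbf u=(\boldsymbol\lambda^*-\tilde{\boldsymbol\lambda})^T\partial\mathbf G/\partial\mathbf u=O(\eta)$. Thus (4) covers every case in which the original argument is valid.

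### 3.2 Loss without a Known Rate for the Optimal Inputs

The main result assumes no rate for $\tilde{\mathbf u}$. Adaptation carries the nominal optimum over to the perturbed problem. The proof carries the perturbed optimum back to the nominal problem and compares the two moves.

*Theorem 4.* Let (A1) and (A2) hold, and let $\hat{\mathbf u}$ be adapted inputs.

(a) The loss satisfies $\delta J=o(\eta)$.

(b) If (A3) and (A4) also hold, then $\delta J=O(\eta^2)$ and $\tilde{\mathbf u}-\mathbf u^*=O(\eta)$.

Proof:

Step 1: (Moving back). Append linear functions to $\mathbf G_{\mathcal A^*}(\cdot,0)$ to obtain a map $\Phi:\mathbb R^n\to\mathbb R^n$ with invertible Jacobian at $\mathbf u^*$, as (A1) allows. By the inverse function theorem, $\Phi$ maps a neighborhood of $\mathbf u^*$ onto a neighborhood of $\Phi(\mathbf u^*)$ with a Lipschitz inverse. The vector $\mathbf e=(\mathbf G_{\mathcal A^*}(\tilde{\mathbf u},\eta)-\mathbf G_{\mathcal A^*}(\tilde{\mathbf u},0),\,\mathbf 0)$ is $O(\eta)$. By (A2), $\mathbf w:=\Phi^{-1}(\Phi(\tilde{\mathbf u})+\mathbf e)$ is therefore defined for small $\eta$, and

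$$
\mathbf G_{\mathcal A^*}(\mathbf w,0)=\mathbf G_{\mathcal A^*}(\tilde{\mathbf u},\eta)\le\mathbf 0,\qquad \mathbf w-\tilde{\mathbf u}=O(\eta). \tag{5}
$$

Since $r:=\|\mathbf w-\mathbf u^*\|\to0$, the constraints outside $\mathcal A^*$ also hold at $(\mathbf w,0)$. So $\mathbf w$ is nominally feasible, and $\Delta:=J(\mathbf w,0)-J(\mathbf u^*,0)\ge0$.

Step 2: (Comparing the moves). By (3) and (5), neither move changes $\boldsymbol\lambda^{*T}\mathbf G$. Hence

$$
\delta J+\Delta=\big[L(\hat{\mathbf u},\eta)-L(\mathbf u^*,0)\big]-\big[L(\tilde{\mathbf u},\eta)-L(\mathbf w,0)\big]. \tag{6}
$$

Each bracket is the increment of $L$ along a segment of length $O(\eta)$ whose last coordinate runs from $0$ to $\eta$. Both segments lie within $O(r+|\eta|)$ of $(\mathbf u^*,0)$, where the full gradient of $L$ has the form $(\mathbf 0,b)$ by (2). Let $\varepsilon$ be the maximum of $\|\nabla L-(\mathbf 0,b)\|$ on the two segments. By the mean value theorem, each bracket equals $b\eta+O(\varepsilon|\eta|)$, so

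$$
\delta J+\Delta=O(\varepsilon|\eta|). \tag{7}
$$

Continuity of $\nabla L$ gives $\varepsilon\to0$. As $\delta J$ and $\Delta$ are nonnegative, this proves (a).

For (b), (A3) gives $\varepsilon=O(r+|\eta|)$ and (A4) gives $\Delta\ge cr^2$. Thus, for some constant $C$,

$$
\delta J+cr^2\le C|\eta|\,(r+|\eta|)\le\frac c2\,r^2+\Big(C+\frac{C^2}{2c}\Big)\eta^2. \tag{8}
$$

Both $\delta J$ and $r^2$ are therefore $O(\eta^2)$, and (5) yields $\tilde{\mathbf u}-\mathbf u^*=O(\eta)$. $\square$

**Remark:** Under (A1) and (A3) alone, the estimate of the first bracket in (6) reads $J(\hat{\mathbf u},\eta)=J(\mathbf u^*,0)+b\eta+O(\eta^2)$. Any two choices of adapted inputs thus agree in cost up to $O(\eta^2)$. The other assumptions serve only for the comparison with the plant optimum.

### 3.3 Necessity of Quadratic Growth

Assumption (A4) concerns only the nominal problem. It cannot be weakened if the bound is to hold for arbitrary variations, or even for those that add a linear term to the cost.

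*Theorem 5.* Let $\mathcal F$ be the nominal feasible set. Suppose that, for each $j=1,\dots,n$, the adapted inputs $\hat{\mathbf u}=\mathbf u^*$ have loss $O(\eta^2)$ in the problem of minimizing $J(\mathbf u,0)-\eta u_j$ over $\mathcal F$. Then (A4) holds.

Proof: By hypothesis, there are $C,\eta_0>0$ such that

$$
J(\mathbf u,0)-J(\mathbf u^*,0)\ge\eta\,(u_j-u_j^*)-C\eta^2
$$

for all $\mathbf u\in\mathcal F$, all $j$ and all $|\eta|\le\eta_0$. Given $\mathbf u\in\mathcal F$ with $\|\mathbf u-\mathbf u^*\|\le2C\eta_0$, choose $j$ to maximize $|u_j-u_j^*|$ and take $\eta=(u_j-u_j^*)/(2C)$. The right-hand side becomes $(u_j-u_j^*)^2/(4C)$, which is at least $\|\mathbf u-\mathbf u^*\|^2/(4Cn)$. $\square$

## 4. ILLUSTRATIVE EXAMPLES

Every example below satisfies (A1) and has a unique optimum for each $\eta$, as the original theorem requires. Together they show that none of (A2), (A3) and (A4) can be deleted from Theorem 4(b).

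### 4.1 No Quadratic Growth

For an even integer $p\ge2$, consider the convex problem

$$
\min_{\mathbf u}\ u_1+\frac{u_2^p}{p}-\eta u_2\quad\text{s.t.}\quad G_1=-u_1\le0,\quad G_2=-u_2\le0. \tag{9}
$$

Here $\mathbf u^*=\mathbf 0$, $\boldsymbol\lambda^*=(1,0)$, $\mathcal I^*=\{1\}$ and $\mathcal A^*=\{1,2\}$. For $\eta<0$, the optimum stays at $\mathbf 0$ and both constraints are strictly active. For $\eta>0$, it is $(0,\eta^{1/(p-1)})$ and only $G_1$ is active. Assumptions (A1) to (A3) hold, and the active set changes at $\eta=0$.

The inputs $\hat{\mathbf u}=\mathbf 0$ keep both constraints active, so they are admissible for all six strategies. Their loss is

$$
\delta J=\Big(1-\frac1p\Big)\eta^{p/(p-1)},\qquad\eta>0. \tag{10}
$$

For $p=2$, (A4) holds and the loss is $\eta^2/2$, so the order in Theorem 4(b) is attained.

For $p=4$, the loss is $\tfrac34\eta^{4/3}$, which contradicts the original theorem. Other adapted inputs do not help, since they have $\hat u_1=0$ and $\hat u_2=O(\eta)$, and hence cost $O(\eta^2)$.

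As $p$ grows, the exponent in (10) tends to one. The bound in Theorem 4(a) therefore cannot be replaced by $O(|\eta|^\alpha)$ for any fixed $\alpha>1$.

### 4.2 No Lipschitz Derivatives

Take $J=|u|^{3/2}$ without constraints, and $\hat u=\eta$. Then $\tilde u=u^*=0$, and (A2) and (A4) hold. The loss is nevertheless $|\eta|^{3/2}$.

### 4.3 No Convergence of the Optimal Inputs

Take $J=u^2(1-\eta u)^2-\eta u$ without constraints. The nominal cost is $u^2$, and (A3) and (A4) hold. For $\eta\ne0$, put $s=\eta u$, so that the cost is $s^2(1-s)^2/\eta^2-s$. This function exceeds $-1$ for $s<1$ and equals $-1$ at $s=1$. On $s\ge1$ it is strictly convex and tends to infinity. The optimum is thus unique, but $|\tilde u|\ge1/|\eta|$, and the loss of $\hat u=0$ is at least $1$.

## 5. CONCLUSIONS

The loss incurred by enforcing the nominal strictly active constraints can be estimated without following the changes in the active set. The Lagrangian with the nominal multiplier equals the cost at the adapted inputs, bounds it from below at feasible inputs, and is stationary in the inputs at the nominal optimum.

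Under (A1) and (A2), the loss of adapted inputs is $o(\eta)$. With Lipschitz derivatives, it is $O(\eta^2)$ for all six strategies as soon as the optimum moves by $O(\eta)$ or the nominal cost grows quadratically. The practical conclusion of Deshpande et al. [2011] stands under these conditions, whereas uniqueness of the optimum alone does not justify it.

As in that work, the results are local in $\eta$, and the existence of feasible adapted inputs is assumed.

## Appendix A. PROOF OF LEMMA 1

(a) Let $\mathbf v(\eta)\to\mathbf u^*$ be feasible inputs, and let $\bar{\mathbf u}$ be a cluster point of $\tilde{\mathbf u}$ as $\eta\to0$. Passing to the limit in $\mathbf G(\tilde{\mathbf u},\eta)\le\mathbf 0$ and $J(\tilde{\mathbf u},\eta)\le J(\mathbf v,\eta)$ shows that $\bar{\mathbf u}$ is a nominal minimizer. Hence $\bar{\mathbf u}=\mathbf u^*$. Being bounded with a single cluster point, $\tilde{\mathbf u}$ converges to $\mathbf u^*$.

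(b) There is nothing to prove if $\mathcal I^*$ is empty. Otherwise, for small $\eta$, the constraints outside $\mathcal A^*$ are inactive at $\tilde{\mathbf u}$, and $M=\frac{\partial\mathbf G_{\mathcal A^*}}{\partial\mathbf u}(\tilde{\mathbf u},\eta)$ has full row rank. The Karush-Kuhn-Tucker conditions therefore hold at $\tilde{\mathbf u}$ and give

$$
\tilde{\boldsymbol\lambda}_{\mathcal A^*}=-(MM^T)^{-1}M\,\nabla_{\mathbf u}J(\tilde{\mathbf u},\eta).
$$

By (A2), this tends to the same expression at $(\mathbf u^*,0)$, which is $\boldsymbol\lambda^*_{\mathcal A^*}$. The multipliers indexed by $\mathcal I^*$ thus remain positive for small $\eta$, and their constraints remain active by complementarity. $\square$
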